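# NEAR-TIGHTNESS OF SEMIDEFINITE RELAXATION FOR ROTATION SYNCHRONIZATION WITH RANDOM NOISE ON EVERY GRAPH

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Rotation synchronization recovers orientations from noisy relative measurements along the edges of a graph. Known conditions for tightness of its semidefinite relaxation require a well-connected graph, or noise that shrinks as the graph grows. We show that near-tightness requires neither. Suppose relative unit quaternions are observed in additive Gaussian noise of level $\sigma$ on any connected graph with $n$ vertices and degrees $d_i$. Then the expected gap between the maximum likelihood problem and its relaxation is $\mathcal O(\sigma^4\sum_i 1/d_i)$, with an absolute constant. For small $\sigma$, some graphs attain this order. Moreover, every solution of the relaxation, a rounded solution, and every second-order critical point of the non-convex problem are close to one oracle estimator. When $\sigma^2$ is of smaller order than the harmonic mean degree, they all estimate the measured relative rotations with the minimax risk $(1+o(1))\frac34\sigma^2(n-1)$. We also prove slower rates of approximation for sub-Gaussian noise. The bounds for the relaxation extend to $SO(3)$, where no quaternion signs are needed, with a logarithmic loss in the rounding.

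***Index Terms***— Rotation synchronization, Unit quaternions, Semidefinite relaxation, Arbitrary graphs, Minimax risk

## 1. INTRODUCTION

Rotation synchronization asks for $n$ orientations that agree with noisy pairwise comparisons [2]. It is a basic step in structure-from-motion and in simultaneous localization and mapping (SLAM). The least-squares problem is non-convex, yet its semidefinite relaxation (SDR) performs very well in practice, even on large and poorly connected graphs [3].

Existing theory falls into two groups. The first treats complete or Erdős–Rényi graphs. For angular synchronization on the complete graph, Bandeira et al. [4] proved tightness for $\sigma=\mathcal O(n^{1/4})$, and Zhong and Boumal [5] reached $\mathcal O(\sqrt{n/\log n})$. Beyond that level, Zhang [6] showed that the SDR remains exponentially close to the maximum likelihood estimate (MLE). Gao and Zhang [7] proved that it attains the exact minimax risk. Chen, Zhao, Cui and So [1] formulated the SDR over unit quaternions and established tightness for $\sigma\le n^{1/4}/16$. Their theory assumes that all pairs are measured, while their experiments use ring datasets from SLAM.

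The second group treats general graphs through the spectral gap $\lambda_2$ of the Laplacian [8, 9, 10]. For example, the tightness condition of McRae and Boumal [9] asks that the noise matrix have norm $\mathcal O(\lambda_2/\sqrt n)$. On a square grid this forces $\sigma=\mathcal O(n^{-3/2})$. Cramér–Rao bounds are known for all graphs [11], and recovery at constant noise has been studied on grids by other methods [12]. These results do not say what the SDR achieves when sensor quality is fixed and an arbitrary network grows.

Exact tightness cannot be the general answer, as Theorem 4.5 below shows. We therefore ask how far from tight the relaxation can be, and whether the loss matters statistically.

**Contributions.** In the additive Gaussian model of [1], placed on an arbitrary connected graph, both questions can be answered in terms of the degrees alone.

- The expected relaxation gap is $\mathcal O(\sigma^4\sum_i1/d_i)$ for every graph and every $\sigma$. For small $\sigma$, this order is attained for each value of the minimum degree.
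- Suppose $\sigma^2$ is small compared with the harmonic mean degree. Then the SDR, a randomized rounding of it, and *all* second-order critical points of the unrelaxed quaternion problem are asymptotically minimax for the measured relative rotations. On regular graphs, this condition is necessary for consistent estimation by any method.
- Near-tightness and closeness to the oracle hold at a slower rate for sub-Gaussian noise. They also hold for the relaxation over $SO(3)$, which applies when the signs of the measured quaternions are unknown.

The guarantees concern errors summed over the measured pairs. They do not address absolute orientations, which necessarily drift on graphs such as long paths. For phases on the complete graph, the tightness bounds of [5, 6] are sharper than the general rate obtained here.

The main step is to show that the statistical curvature of the model, in the sense of Efron [13], is controlled by the effective resistances of single edges. The long-range terms cancel exactly. We then build a near-optimal configuration from a Brownian motion on the group of configurations, a discrete analogue of the heat kernel construction on loop groups [14].

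## 2. PROBLEM FORMULATION

**Quaternion.** We write $\mathbb Q$ for the quaternions, with inner product $\langle a,b\rangle=\operatorname{Re}(a^*b)$, and $\mathbb U$ for the unit quaternions. A standard quaternion normal variable has four independent $\mathcal N(0,1/4)$ coordinates. The letters $K$ and $c$ denote positive absolute constants that may change from line to line.

**Graph.** Fix a connected simple graph on $\{1,\dots,n\}$, $n\ge2$, with edge set $E$ and weights $w_e>0$. Orient each edge once, as $e=(i,j)$. For arrays indexed by edges, put
$$\langle A,B\rangle=\sum_{e\in E}w_e\langle A_e,B_e\rangle,\qquad \|A\|^2=\langle A,A\rangle .$$
Applied to $n\times n$ matrices, these expressions use only the entries on $E$. Let $R_{ij}$ be the effective resistance for the conductances $w_e$, and define
$$\tau=\sum_{e\in E}w_eR_e^2 .$$

**Lemma 2.1.** *For unit weights, $\frac12\sum_i d_i^{-1}\le\tau\le24\sum_i d_i^{-1}$.*

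**Synchronization Problem.** For an unknown $q\in\mathbb U^n$ and $\sigma>0$, we observe
$$C_e=q_iq_j^*+\sigma w_e^{-1/2}W_e,\qquad e=(i,j)\in E. \tag{1}$$
Set $\kappa=\sigma^2\tau/(n-1)$. For unit weights, $\kappa$ is comparable to $\sigma^2$ divided by the harmonic mean degree. We consider two noise models, each with its own error scale $\varepsilon$.

- **(G)** The $W_e$ are independent standard quaternion normal variables. Here $\varepsilon=\sigma^4\tau=\kappa\sigma^2(n-1)$.
- **(S)** The $W_e$ are independent and centered, $\mathbb E\exp|W_e|^2\le4$, and $\kappa\le1$. Here $\varepsilon=\kappa^{1/4}\sigma^2(n-1)$.

Multiplicative i.i.d. noise with a positive real mean takes the form (1) after division by that mean. This rescaling changes no optimizer.

The weighted least-squares estimator, which is the MLE under (G), solves
$$v_{\rm QP}=\max_{x\in\mathbb U^n}\ \langle C,xx^*\rangle. \tag{Q-QP}$$
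A *second-order critical point* has zero Riemannian gradient and negative semidefinite Riemannian Hessian.

**Oracle.** Write $(\nabla f)_e=f_i-f_j$. The tangent space of the model at $u\in\mathbb U^n$ is
$$T_u=\{(u_i(\nabla\psi)_eu_j^*)_{e\in E}:\ \psi_i^*=-\psi_i\text{ for all }i\}.$$
It has dimension $3(n-1)$. Let $\Pi_u$ be the orthogonal projection onto $T_u$. An oracle that linearizes at the truth returns
$$X^{\rm lin}=qq^*+\Pi_q(C-qq^*).$$
Under (G) its error is Gaussian, and $\mathbb E\|X^{\rm lin}-qq^*\|^2=\frac34\sigma^2(n-1)$.

## 3. ALGORITHM

### 3.1. Semidefinite Relaxation

Let $\mathcal F$ be the set of positive semidefinite quaternion Hermitian matrices with unit diagonal. Up to normalization of the objective, the relaxation of [1] is
$$v_{\rm SDP}=\max_{X\in\mathcal F}\ \langle C,X\rangle. \tag{Q-SDP}$$
Every $X\in\mathcal F$ factors as $YY^*$ with unit rows $Y_i$. Define its *rank defect* by
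$$\rho(X)=\sum_e w_e(1-|X_e|^2)\ge0 .$$
Since the graph is connected, $\rho(X)=0$ exactly when $X$ has rank one. For $u\in\mathbb U^n$, let
$$D(X,u)=\sum_ew_e|u_i^*Y_i-u_j^*Y_j|^2=\|X-uu^*\|^2+\rho(X)=-2\langle uu^*,X-uu^*\rangle. \tag{2}$$

### 3.2. The Rounded SDR Algorithm

Because the solution may have higher rank, we replace the singular value step of [1] by Gaussian projection rounding, as in [15].

**Algorithm 1** Rounded quaternion SDR.

**Input:** Measurements $C$ and weights $w$.
1: Solve (Q-SDP) through its real representation [1], obtaining $\hat X$.
2: Factor $\hat X=YY^*$.
3: Draw a vector $g$ of independent standard quaternion normal variables.
4: Set $\hat x_i=Y_ig/|Y_ig|$ for each $i$.
**Output:** $\hat x\in\mathbb U^n$.

## 4. THEORETICAL ANALYSIS

We first bound the recovery error and then the relaxation gap. All proofs are in Section 5. Let $\mathcal S$ be the random set consisting of

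- all optimal solutions of (Q-SDP);
- the matrices $xx^*$ for all second-order critical points $x$ of (Q-QP), including its global optimizers;
- the matrix $\hat x\hat x^*$ from Algorithm 1.

### 4.1. Recovery Accuracy

The next notion plays the role of the discordance condition in [4, 1]. It is centered at a data-dependent configuration $u$ instead of the truth.

**Definition 4.1.** *The discordance of $C$ at $u\in\mathbb U^n$ is*
$$\Delta(C,u)=\sup_{X\in\mathcal F}\Big\{|\langle C-uu^*,X-uu^*\rangle|-\tfrac1{20}D(X,u)\Big\}\ge0 .$$

**Theorem 4.1.** *Under (G) or (S), there is a random $u\in\mathbb U^n$, defined jointly with $C$, such that*
$$\mathbb E\,\Delta(C,u)+\mathbb E\|uu^*-X^{\rm lin}\|^2\le K\varepsilon .$$

**Theorem 4.2.** *Under (G) or (S),*
$$\mathbb E\sup_{X\in\mathcal S}\|X-X^{\rm lin}\|^2\le K\varepsilon .$$
*In particular, under (G),*
$$\mathbb E\sup_{X\in\mathcal S}\|X-qq^*\|^2\le\tfrac34\sigma^2(n-1)\,(1+K\sqrt\kappa)^2 .$$

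No estimator does appreciably better when $\kappa$ is small.

**Theorem 4.3.** *Under (G), every estimator $Z=Z(C)\in\mathbb Q^E$ satisfies*
$$\sup_{q\in\mathbb U^n}\mathbb E\|Z-qq^*\|^2\ge\frac{\frac34\sigma^2(n-1)}{1+\frac34\kappa}.$$

Thus the minimax risk is $(1+o(1))\frac34\sigma^2(n-1)$ along any sequence of graphs and noise levels with $\kappa\to0$. On $d$-regular graphs with unit weights, Theorem 4.3 and Lemma 2.1 show that the risk per edge can tend to zero only if $\sigma^2/d\to0$.

### 4.2. Near-Tightness of the Semidefinite Relaxation

**Theorem 4.4.** *Under (G) or (S),*
$$\mathbb E[v_{\rm SDP}-v_{\rm QP}]\le K\varepsilon,\qquad \mathbb E\sup_{X\in\mathcal S}\big[v_{\rm SDP}-\langle C,X\rangle+\rho(X)\big]\le K\varepsilon .$$
*Under (G), moreover,*
$$\Big|\mathbb E\big[v_{\rm QP}-\langle C,qq^*\rangle\big]-\tfrac38\sigma^2(n-1)\Big|\le K\sigma^4\tau .$$

Under (G) with small $\kappa$, the gap is therefore an $\mathcal O(\kappa)$ fraction of the amount by which the MLE improves on the truth. With unit weights and minimum degree $d$, it is $\mathcal O(\sigma^4n/d)$. This order is sharp.

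**Theorem 4.5.** *There is an absolute $\sigma_0>0$ with the following property. For each $\sigma\le\sigma_0$ and each integer $d\ge1$, there is a sequence of connected graphs with unit weights, minimum degree $d$ and $n\to\infty$ such that, under (G),*
$$\mathbb E[v_{\rm SDP}-v_{\rm QP}]\ge c\,\sigma^4n/d\qquad\text{and}\qquad \mathbb P(v_{\rm SDP}=v_{\rm QP})\to0 .$$

### 4.3. Measurements with Unknown Signs

Model (1) presumes correctly signed quaternions. A measured rotation determines its quaternion only up to sign, and [1] chooses the signs with a spanning tree. This step can be avoided by working with rotation matrices.

In the *matrix model*, replace $\mathbb Q$ by $\mathbb R^{3\times3}$ with $\langle a,b\rangle=\frac13\operatorname{tr}(a^\top b)$, and $\mathbb U$ by $SO(3)$. The set $\mathcal F$ becomes the positive semidefinite $3n\times3n$ matrices with identity diagonal blocks. In (G), $W_e$ is an isotropic Gaussian with $\mathbb E|W_e|^2=1$. To round, draw a real Gaussian matrix $g$ with two columns. Take the orthonormal polar factor of the $3\times2$ matrix $Y_ig$, and append the cross product of its columns to obtain $\hat x_i$.

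**Theorem 4.6.** *Consider the matrix model under (G) or (S), and put*
$$\operatorname{err}(X)=\|X-X^{\rm lin}\|^2+v_{\rm SDP}-\langle C,X\rangle+\rho(X).$$
*Then $\mathbb E\sup\operatorname{err}(X)\le K\varepsilon$, where the supremum runs over the global optimizers of the relaxed and unrelaxed problems. The rounded solution satisfies*
$$\mathbb E\operatorname{err}(\hat x\hat x^*)\le K\varepsilon\log\Big(2+\varepsilon^{-1}\textstyle\sum_ew_e\Big).$$

## 5. PROOFS

### 5.1. Graph Estimates

We use standard facts on electrical networks [16]. Effective resistance is a metric. A weighted random spanning tree contains $e$ with probability $w_eR_e$, so $\sum_ew_eR_e=n-1$.

Let $H=\{f\in\mathbb R^n:f_1=0\}$ with norm $\|\nabla f\|$, and let $g_1,\dots,g_{n-1}$ be an orthonormal basis of $H$. Then $\sum_a(g_a(i)-g_a(j))^2=R_{ij}$. Let $P$ project $\mathbb R^E$ orthogonally onto the complement of the gradients. Put $\bar f_e=(f_i+f_j)/2$ and $(f\wedge h)_e=f_ih_j-f_jh_i$. Then
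$$f\wedge h=\nabla(fh)-2\bar f\,\nabla h. \tag{3}$$

*Proof of Lemma 2.1.* Let $h=\sum_i1/d_i=\sum_e(d_i^{-2}+d_j^{-2})$. The lower bound follows from $R_e\ge\max(1/d_i,1/d_j)$.

For the upper bound, let $(\mu_k,f_k)$ be the eigenpairs of the random walk matrix, orthonormal for the degree weights, with $\mu_1=1$. Then
$$R_e=\sum_{k\ge2}\frac{(\nabla f_k)_e^2}{1-\mu_k},\qquad \sum_k(\nabla f_k)_e^2=\frac1{d_i}+\frac1{d_j},\qquad \|\nabla f_k\|^2=1-\mu_k .$$
Split $R_e=R_e'+R_e''$ according to whether $\mu_k\le1/2$ or not. We have $R_e'\le2/d_i+2/d_j$, so $\sum_eR_e'^2\le8h$. Since $R_e''\le R_e\le1$,
$$\sum_eR_e''^2\le\sum_eR_e''\le\#\{k:\mu_k>\tfrac12\}\le4\sum_k\mu_k^2=8\sum_e\frac1{d_id_j}\le4h .$$
Hence $\tau\le2(8h+4h)$. ∎

The next lemma contains the cancellation of long-range terms.

**Lemma 5.1.** $\sum_{a,b}\|P(g_a\wedge g_b)\|^2\le\tau/2$.

*Proof.* Let $L$ be the Laplacian with its first row and column removed. Then $\Gamma=\sum_ag_ag_a^\top$ equals $L^{-1}$, extended by zero at vertex 1. First,
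$$\sum_{a,b}\|g_a\wedge g_b\|^2=2\sum_ew_e(\Gamma_{ii}\Gamma_{jj}-\Gamma_{ij}^2).$$
For $f\in H$, summation by parts gives $\langle g_a\wedge g_b,\nabla f\rangle=f^\top\mu^{ab}$, where $\mu^{ab}=g_b\,Lg_a-g_a\,Lg_b$ with entrywise products. The gradient part of $g_a\wedge g_b$ therefore has squared norm $(\mu^{ab})^\top\Gamma\mu^{ab}$. For $i,k\ne1$,
$$\sum_{a,b}\mu_i^{ab}\mu_k^{ab}=2\Gamma_{ik}L_{ik}-2\delta_{ik}.$$
Since $\sum_kL_{ik}\Gamma_{ik}=1$, the squared norms of the gradient parts sum to
$$2\sum_{i,k}L_{ik}\Gamma_{ik}(\Gamma_{ik}-\Gamma_{ii})=2\sum_ew_e\Gamma_{ij}(\Gamma_{ii}+\Gamma_{jj}-2\Gamma_{ij}).$$
Subtracting,
$$\sum_{a,b}\|P(g_a\wedge g_b)\|^2=2\sum_ew_e(\Gamma_{ii}-\Gamma_{ij})(\Gamma_{jj}-\Gamma_{ij}).$$
The two factors sum to $R_e$, so their product is at most $R_e^2/4$. ∎

A random spanning tree $T$ has $\mathbb E\sum_{e\in T}R_e=\tau$, so some tree has total resistance at most $\tau$. The first-visit times of a depth-first tour of this tree give distinct numbers $p_i$ with
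$$p_1=0,\qquad p_i\in[0,2\tau),\qquad R_{ij}\le|p_i-p_j|\quad\text{for all }i,j. \tag{4}$$

**Lemma 5.2.** *A subset of $\{f\in H:\|\nabla f\|\le r\}$ whose points are more than $\delta$ apart in $\|\cdot\|_\infty$ has at most $\exp(K\sqrt\tau\,r/\delta)$ elements.*

*Proof.* We combine Talagrand's small-ball argument [17] with the entropy argument of Kuelbs and Li [18]. Let $\phi$ be a standard Gaussian vector in $H$. We claim that
$$\mathbb P(\|\phi\|_\infty\le\eta)\ge\exp(-K\tau/\eta^2)\qquad\text{for all }\eta>0. \tag{5}$$
For each $k\ge0$, divide $[0,2\tau)$ into $2^k$ equal intervals, and represent each occupied interval by its first vertex. Each $\phi_i$ is a telescoping sum of increments between representatives at consecutive levels. By (4), level $k\ge1$ contributes at most $2^k$ distinct increments, each of variance at most $4\tau2^{-k}$.

Define $k_0\in\mathbb R$ by $2^{k_0}=\tau/\eta^2$, and write $l=k-k_0$. If every increment at level $k$ is at most $\eta2^{-|l|/4}/13$ in absolute value, then $\|\phi\|_\infty\le\eta$. Šidák's inequality [19] states that $\mathbb P(\bigcap_m\{|Z_m|\le a_m\})\ge\prod_m\mathbb P(|Z_m|\le a_m)$ for centered jointly Gaussian variables. With $\chi(x)=-\log\mathbb P(|\mathcal N(0,1)|\le x)$, it gives
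$$-\log\mathbb P(\|\phi\|_\infty\le\eta)\le2^{k_0}\sum_{k\ge1}2^l\chi\big(2^{l/2-|l|/4}/26\big)\le K2^{k_0}.$$
The last step holds because $\chi$ grows logarithmically at zero and has Gaussian decay at infinity. This proves (5).

Now take $M$ points as in the statement, and multiply them by $\lambda>0$. The cubes of radius $\eta=\lambda\delta/2$ around them are disjoint. By the Gaussian shift formula and symmetry of the cube, each has probability at least $e^{-\lambda^2r^2/2}\mathbb P(\|\phi\|_\infty\le\eta)$. Thus $\log M\le\lambda^2r^2/2+K\tau/(\lambda\delta)^2$. Take $\lambda^2=\sqrt\tau/(r\delta)$. ∎

### 5.2. Noise Normal to the Model

Sections 5.2 and 5.3 cover the quaternion and matrix models together. Represent each quaternion by its real $4\times4$ left-multiplication matrix. In both models the entries then lie in an algebra $\mathbb A$ of real $m\times m$ matrices, $m\in\{3,4\}$, with inner product $\frac1m\operatorname{tr}(a^\top b)$. The skew elements of $\mathbb A$ form the three-dimensional Lie algebra $\mathfrak g$ of the group. Write $1$ for the identity configuration, $\mathbf 1=11^*$ and $\Pi=\Pi_1$.

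Call a random vector $J$ *$s$-sub-Gaussian* if $\mathbb Ee^{\langle J,A\rangle}\le e^{s^2\|A\|^2/2}$ for all $A$. Define
$$\Lambda_\theta(J)=\sup_{X\in\mathcal F}\big\{|\langle J,X-\mathbf 1\rangle|-\theta D(X,1)\big\}.$$

**Lemma 5.3.** *If $J$ is $s$-sub-Gaussian and takes values in $T_1^\perp$, then $\mathbb E\Lambda_\theta(J)\le Ks^4\tau/\theta^3$ for every $\theta>0$.*

*Proof.* **Step 1: scalar functions.** Let $\beta(f,h)$ be either $\nabla f\,\nabla h$ or $P(f\wedge h)$. In both cases $\beta$ is unchanged when constants are added to its arguments. Using (3) in the second case,
$$\|\beta(f,h)\|\le2\min\{\|f\|_\infty\|\nabla h\|,\ \|h\|_\infty\|\nabla f\|\}. \tag{6}$$
Let $\zeta\in\mathbb R^E$ be $Ks$-sub-Gaussian, and set $b(f,h)=\langle\zeta,\beta(f,h)\rangle$. Fix $r>0$. Call $f$ *admissible* if $\max_i|f_i|\le1$ and $\|\nabla f\|\le r$. Let $M$ be the supremum of $|b|$ over admissible pairs.

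Subtract $f_1$ and $h_1$, so that both functions lie in $H$ and are bounded by 2. By (6), the increments of $b$ are sub-Gaussian for the metric $Ksr(\|f-f'\|_\infty+\|h-h'\|_\infty)$. For such a process vanishing at one point, Dudley's inequality bounds the $L^8$ norm of the supremum by a constant times the integral of the square root of the metric entropy [20, Section 8.1]. Lemma 5.2 therefore gives
$$\|M\|_{L^8}\le Ksr\int_0^4(\sqrt\tau\,r/\delta)^{1/2}\,d\delta\le Ks\tau^{1/4}r^{3/2}. \tag{7}$$

**Step 2: vector-valued functions.** Write $b(f,h)=\sum_{i,k}b_{ik}f_ih_k$, and extend $b$ to Hilbert-valued functions by $b(F,F')=\sum_{i,k}b_{ik}\langle F_i,F_k'\rangle$. Let $M'<\infty$ be its supremum in absolute value over admissible pairs. We claim that $M'\le34M$.

We adapt the truncation proof of Grothendieck's inequality [20, Section 3.5] so that it respects the gradient constraint. That inequality was applied to sparse semidefinite programs in [21].

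Fix $\zeta$. Put $f_i=\langle F_i,\gamma\rangle$ and $f_i'=\langle F_i',\gamma\rangle$, where $\gamma$ is standard Gaussian on the span of the vectors. Then $b(F,F')=\mathbb E_\gamma b(f,f')$. Write $f=f^\flat+f^\sharp$, where $f^\flat$ is $f$ clipped to $[-4,4]$, and likewise for $f'$. The difference $f_i^\sharp-f_j^\sharp$ is bounded by $|f_i-f_j|$, and it vanishes unless $|f_i|>4$ or $|f_j|>4$. By Cauchy–Schwarz,
$$\mathbb E_\gamma|f_i^\sharp-f_j^\sharp|^2\le\sqrt3\,|F_i-F_j|^2\sqrt{2\mathbb P(|\mathcal N(0,1)|>4)}\le\tfrac1{16}|F_i-F_j|^2 .$$
Similarly, $\mathbb E_\gamma|f_i^\sharp|^2\le1/16$. Thus $f$, $f^\flat$ and $4f^\sharp$ are admissible as $L^2$-valued functions. Also,
$$\mathbb E_\gamma\max\{\|f^\flat\|_\infty,\ \|\nabla f^\flat\|/r\}^2\le17 .$$
Taking expectations in $b(f,f')=b(f^\flat,f'^\flat)+b(f^\sharp,f')+b(f^\flat,f'^\sharp)$ gives $M'\le17M+M'/2$, as claimed.

**Step 3: feasible matrices.** In the real representation, $X_{ij}=Y_iY_j^\top$, where $Y_i$ has orthonormal rows $Y_i^1,\dots,Y_i^m$. We have $D(X,1)=\frac1m\sum_a\|\nabla Y^a\|^2$. The symmetric and skew parts of $X_e-I$ have $(a,b)$ entries
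$$-\tfrac12\langle(\nabla Y^a)_e,(\nabla Y^b)_e\rangle\qquad\text{and}\qquad\tfrac12\big(\langle Y_i^a,Y_j^b\rangle-\langle Y_j^a,Y_i^b\rangle\big).$$
Since $J\perp T_1$, each entry of the skew part of $J$, viewed in $\mathbb R^E$, is fixed by $P$. Hence $\langle J,X-\mathbf 1\rangle$ is a sum of at most $2m^2$ forms of the type treated in Step 2. By (7),
$$S(r):=\sup_{D(X,1)\le r^2}|\langle J,X-\mathbf 1\rangle|\quad\text{satisfies}\quad\|S(r)\|_{L^8}\le ar^{3/2},\qquad a=Ks\tau^{1/4}.$$

**Step 4: all radii.** Let $r_k=2^k(a/\theta)^2$. Then
$$\Lambda_\theta(J)\le S(r_0)+\sum_{k\ge1}\big(S(r_k)-\theta r_{k-1}^2\big)_+ .$$
Using $(x-y)_+\le x^8/y^7$ for $x\ge0$ and $y>0$, we obtain $\mathbb E\Lambda_\theta(J)\le K\theta r_0^2\sum_{k\ge0}4^{-k}\le Ka^4/\theta^3$. ∎

### 5.3. Proof of Theorem 4.1

Configurations form a group under entrywise multiplication. This group acts orthogonally on $\mathbb A^E$ by $(O_uA)_e=u_iA_eu_j^*$. The action preserves $\mathcal F$ and both noise models. Moreover, $O_u\mathbf 1=uu^*$, $D(O_uX,u)=D(X,1)$ and $\Pi_u=O_u\Pi O_u^{-1}$. We may therefore assume $q=1$. By (2), every $Z\in\mathbb A^E$ satisfies
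$$|\langle Z,X-uu^*\rangle|\le\tfrac1{40}D(X,u)+10\|Z\|^2. \tag{8}$$

**Curvature.** Let $\epsilon_1,\epsilon_2,\epsilon_3$ be an orthonormal basis of $\mathfrak g$. In both models, $\sum_l\epsilon_l^2=-3I$. For $\alpha=(a,l)$, put $\xi_\alpha=g_a\epsilon_l$ and
$$(M_\alpha A)_e=\xi_\alpha(i)A_e-A_e\xi_\alpha(j).$$
This skew operator is the derivative of $O_u$ at $u=1$ in the direction $\xi_\alpha$. The vectors $M_\alpha\mathbf 1=\nabla\xi_\alpha$ form an orthonormal basis of $T_1$. Direct multiplication gives
$$\sum_\alpha M_\alpha^2\mathbf 1=(-3R_eI)_{e\in E}, \tag{9}$$
whose squared norm is $9\tau$, and
$$M_{(a,l)}\nabla\xi_{(b,k)}=\bar g_a\nabla g_b\,(\epsilon_l\epsilon_k-\epsilon_k\epsilon_l)+\tfrac12\nabla g_a\nabla g_b\,(\epsilon_l\epsilon_k+\epsilon_k\epsilon_l).$$
On the first term, $I-\Pi$ acts as $P$, so (3) and Lemma 5.1 apply. For the second, $\sum_{a,b}\|\nabla g_a\nabla g_b\|^2=\tau$. In Hilbert–Schmidt norm, we obtain
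$$\sum_\alpha\|[M_\alpha,\Pi]\|_{\rm HS}^2=2\sum_\alpha\|(I-\Pi)M_\alpha\Pi\|_{\rm HS}^2\le K\tau. \tag{10}$$

**Model (G).** Let $t=\sigma^2/\dim\mathbb A$, so that the noise has covariance $tI$ on $\mathbb A^E$. Let $B'$ be a standard Brownian motion in $\mathbb A^E$. Solve the Stratonovich equation
$$du=\sum_\alpha u\,\xi_\alpha\circ d\langle B',\nabla\xi_\alpha\rangle,\qquad u(0)=1,$$
on the group of configurations. By Lévy's characterization, $B_s=\int_0^sO_{u(r)}\,dB_r'$ is again a standard Brownian motion. Put $u=u(t)$. Itô's formula gives
$$uu^*=\mathbf 1+\int_0^t\Pi_{u(s)}\,dB_s+\frac12\int_0^tO_{u(s)}\sum_\alpha M_\alpha^2\mathbf 1\,ds. \tag{11}$$

It also shows that conjugation by $O_{u(s)}$ has expectation $e^{s\mathcal L}$, where $\mathcal L=\frac12\sum_\alpha[M_\alpha,[M_\alpha,\cdot\,]]$. The operator $\mathcal L$ is self-adjoint and negative semidefinite for the Hilbert–Schmidt inner product. By (10),
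$$\mathbb E\|\Pi_{u(s)}-\Pi\|_{\rm HS}^2=2\langle\Pi,(I-e^{s\mathcal L})\Pi\rangle_{\rm HS}\le-2s\langle\Pi,\mathcal L\Pi\rangle_{\rm HS}\le Ks\tau. \tag{12}$$

Let $N$ be a centered Gaussian vector with covariance $t(I-\Pi)$, independent of $B'$. Then $C=\mathbf 1+\Pi B_t+N$ has the law of the data, and $X^{\rm lin}=\mathbf 1+\Pi B_t$. Equations (9), (11), (12) and the Itô isometry yield
$$\mathbb E\|uu^*-X^{\rm lin}\|^2\le Kt^2\tau .$$

Now write
$$C-uu^*=(I-\Pi_u)N+Z,\qquad Z=(\Pi_u-\Pi)N+X^{\rm lin}-uu^* .$$
Independence and (12) give $\mathbb E\|Z\|^2\le Kt^2\tau$. The vector $J=O_u^{-1}(I-\Pi_u)N$ lies in $T_1^\perp$, and it is $\sqrt t$-sub-Gaussian conditionally on $u$. By (8) and Lemma 5.3,
$$\mathbb E\Delta(C,u)\le\mathbb E\Lambda_{1/40}(J)+10\,\mathbb E\|Z\|^2\le K\sigma^4\tau .$$

**Model (S).** The noise $\Xi=C-\mathbf 1$ is $K\sigma$-sub-Gaussian. Let $r=\sqrt\kappa/\sigma^2$. By (4), there is a set of at most $1+2\tau/r$ vertices, containing vertex 1, within resistance $r$ of every vertex.

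Project $\Xi$ onto the gradients of $\mathfrak g$-valued functions that vanish on this set, and call the result $\nabla\psi$. This subspace has codimension at most $6\tau/r$ in $T_1$, so
$$\mathbb E\|\Pi\Xi-\nabla\psi\|^2\le K\sigma^2\tau/r .$$
The coordinates of $\psi_i$ and of $(\nabla\psi)_e$ are linear functionals of $\Xi$, with norms at most $\sqrt r$ and $\sqrt{R_e}$ respectively.

Set $u_i=\exp\psi_i$. The identity $e^ae^{-b}-I=\int_0^1e^{sa}(a-b)e^{-sb}ds$ gives $\|uu^*-\mathbf 1\|\le\|\nabla\psi\|$ and
$$|u_iu_j^*-I-(\nabla\psi)_e|\le K(|\psi_i|+|\psi_j|)\,|(\nabla\psi)_e| .$$
By Cauchy–Schwarz, the sub-Gaussian fourth moment bounds and $\sum_ew_eR_e=n-1$,
$$\mathbb E\|uu^*-X^{\rm lin}\|^2\le K\sigma^2\tau/r+K\sigma^4r(n-1)\le K\sqrt\kappa\,\sigma^2(n-1).$$

Let $N=(I-\Pi)\Xi$ and $\theta=\kappa^{1/4}/80$. By (2), $D(X,1)\le2D(X,u)+2\|uu^*-\mathbf 1\|^2$. Applying the definition of $\Lambda_\theta(N)$ to both $X$ and $uu^*$ gives
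$$|\langle N,X-uu^*\rangle|\le2\theta D(X,u)+3\theta\|\nabla\psi\|^2+2\Lambda_\theta(N).$$
We have $C-uu^*=N+(X^{\rm lin}-uu^*)$ and $2\theta\le1/40$. Hence (8) and Lemma 5.3 give
$$\mathbb E\Delta(C,u)\le K\sigma^2(n-1)\big(\theta+\kappa\theta^{-3}+\sqrt\kappa\big)\le K\varepsilon. \qquad∎$$

### 5.4. Proofs of Theorems 4.2 and 4.4

Take $u$ from Theorem 4.1, and write $\Delta=\Delta(C,u)$. By (2), every $X\in\mathcal F$ satisfies
$$\big|\langle C,X-uu^*\rangle+\tfrac12D(X,u)\big|\le\tfrac1{20}D(X,u)+\Delta. \tag{13}$$
Consequently,
$$\langle C,uu^*\rangle\le v_{\rm QP}\le v_{\rm SDP}\le\langle C,uu^*\rangle+\Delta,\qquad v_{\rm SDP}-\langle C,X\rangle\le2\Delta+D(X,u). \tag{14}$$
We bound $D(X,u)$ for each kind of element of $\mathcal S$. In doing so we may apply $O_u^{-1}$ and assume $u=1$, since optimality, criticality and rounding are all equivariant.

**Global optimizers.** If $\langle C,X-\mathbf 1\rangle\ge0$, then (13) gives $D(X,1)\le3\Delta$.

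**Second-order critical points.** We test the Hessian with projections of constant vectors, as is usual for synchronization on spheres [22, 9]. At a second-order critical point $x$, every tangent vector $v$ satisfies
$$\sum_ew_e\big[2\langle C_ev_j,v_i\rangle-(|v_i|^2+|v_j|^2)\langle C_ex_j,x_i\rangle\big]\le0. \tag{15}$$
Take $v_i^a=a-\langle a,x_i\rangle x_i$ for $a\in\{1,\mathbf i,\mathbf j,\mathbf k\}$. Put $X=xx^*$ and $X_{ij}'=\langle x_i,x_j\rangle X_{ij}$. Then
$$\sum_a|v_i^a|^2=3,\qquad\sum_a\langle C_ev_j^a,v_i^a\rangle=2\operatorname{Re}C_e+\langle C_e,X_e'\rangle .$$
The matrix $X'$ is the Gram matrix of the unit rows $(\langle a,x_i\rangle x_i)_a$, so $X'\in\mathcal F$. Also $D(X',1)\le2D(X,1)$, because $1-s^2\le2(1-s)$. Summing (15) over $a$ and applying (13) twice,
$$0\le3\langle C,X-\mathbf 1\rangle-\langle C,X'-\mathbf 1\rangle\le-\tfrac14D(X,1)+4\Delta .$$
Thus $D(X,1)\le16\Delta$.

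**Rounding.** Let $a=Y_ig$, $b=Y_jg$ and $z=Y_jY_i^*$. Then $b-za$ is centered and independent of $a$, with second moment $1-|z|^2$. We have $\mathbb E|a|^{-2}=2$ and $|\hat x_i-\hat x_j|\le2|a-b|/|a|$. Therefore
$$\mathbb E_g|\hat x_i-\hat x_j|^2\le4|1-z|^2+8(1-|z|^2)\le8|Y_i-Y_j|^2 .$$
It follows that $\mathbb E_gD(\hat x\hat x^*,1)\le8D(\hat X,1)\le24\Delta$.

Together, these bounds give $\mathbb E\sup_{X\in\mathcal S}D(X,u)\le K\varepsilon$. Theorem 4.2 now follows from (2), Theorem 4.1 and the triangle inequality in $L^2$. The first two bounds of Theorem 4.4 follow from (2) and (14).

For the last bound, return to $q=1$ and the Gaussian construction, and put $A=\Pi B_t$. Then
$$\langle C,uu^*-\mathbf 1\rangle=\tfrac12\|A\|^2-\tfrac12\|uu^*-X^{\rm lin}\|^2+\langle N,uu^*-\mathbf 1\rangle .$$
The three terms have means $\frac38\sigma^2(n-1)$, $\mathcal O(\sigma^4\tau)$ and zero. Now apply (14). ∎

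### 5.5. Proof of Theorem 4.3

We use the van Trees method [23] with $q$ uniform on $\mathbb U^n$. Projecting each $Z_e$ onto the unit ball does not increase the loss, so assume $Z$ is bounded.

Put $t=\sigma^2/4$, $k=3(n-1)$ and $X=qq^*$. Let $\partial_\alpha$ differentiate along $q\exp(s\xi_\alpha)$. The vectors $\partial_\alpha X$ form an orthonormal basis of $T_q$. By (9), $V=\sum_\alpha\partial_\alpha^2X$ is orthogonal to $T_q$, and $\|V\|^2=9\tau$. The likelihood $p$ satisfies $\partial_\alpha\log p=\langle C-X,\partial_\alpha X\rangle/t$.

By invariance of Haar measure, $\partial_\alpha\big(\langle Z-X,\partial_\alpha X\rangle p\big)$ integrates to zero over $q$. Summing over $\alpha$ and integrating over $C$,
$$k=\mathbb E\big\langle Z-X,\ t^{-1}\Pi_q(C-X)+V\big\rangle .$$
Cauchy–Schwarz gives $k^2\le(k/t+9\tau)\,\mathbb E\|Z-X\|^2$, which is the claimed bound. ∎

### 5.6. Proof of Theorem 4.5

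Assume $q=1$. Fix a small absolute $\delta>0$, and set $\sigma_0=\delta^2$ and $\ell=\lceil\delta^3/\sigma^2\rceil$. Then $\ell\ge1/\delta$ and $\delta^3\le\ell\sigma^2\le2\delta^3$. Form a *block* from the complete graph on 40 vertices by replacing each of its 780 edges with a directed path of length $\ell$.

Call a path *twisted* if $\big||C_e|-1\big|\le\delta$ on all its edges and the ordered product of its measurements is within $\delta$ of $-1$. Suppose for a moment that each measurement has mean $z=e^{\pi\mathbf i/\ell}$. The product then has mean $-1$ and variance $(1+\sigma^2)^\ell-1$. By Chebyshev's inequality, the path is twisted with probability at least $1-K\delta\ge1/2$.

The likelihood ratio of this law to the true one has second moment $\exp(4\ell|z-1|^2/\sigma^2)\le\exp(4\pi^2/\delta^3)$. By Cauchy–Schwarz and independence, under the true law all paths of a block are twisted with probability bounded below in terms of $\delta$ alone.

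Assume this event. Both problems minimize $\sum_e|C_e|(1-\cos\theta_e)$, where $\theta_e$ is the angle between $Y_i$ and $C_eY_j/|C_e|$. On a path from $a$ to $b$, multiply each row on the left by the product of the preceding normalized measurements. The $\theta_e$ become the steps of a spherical path from $Y_a$ to $\omega Y_b$, where $\omega\in\mathbb U$ and $|\omega+1|\le2\delta$.

For the relaxation, give the 40 original vertices distinct coordinate vectors as rows, and use equal steps along great circles. The cost is at most
$$\frac{780(\pi/2)^2+K\delta}{2\ell}=\frac{195\pi^2+K\delta}{2\ell}.$$

For a rank-one point, let $\vartheta_{ab}$ be the angle between $x_a$ and $x_b$. The steps on the corresponding path sum to at least $\pi-\vartheta_{ab}-K\delta$. That path therefore costs at least $((\pi-\vartheta_{ab})^2-K\delta)/(2\ell)$. Indeed, either its cost exceeds $\pi^2/(2\ell)$, or all its steps are $\mathcal O(\ell^{-1/2})$, and then Taylor's formula and Cauchy–Schwarz apply.

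A hyperplane separates at most half of the 1600 ordered pairs. Averaging over hyperplanes gives $\sum_{a,b}(\pi/2-\vartheta_{ab})\ge0$. The real Gram matrix of the $x_a$ has rank at most 4 and trace 40, so
$$\sum_{a,b}(\pi/2-\vartheta_{ab})^2\ge\sum_{a,b}\cos^2\vartheta_{ab}\ge400 .$$
Expanding the square and removing the diagonal terms, we get $\sum_{a<b}(\pi-\vartheta_{ab})^2\ge180\pi^2+200$. Since $200-15\pi^2>50$, the block has gap at least $1/\ell$ for small enough $\delta$.

Chain $k$ blocks at single shared vertices. To every vertex, attach $d$ new vertices that form a clique with it. The resulting graph has minimum degree $d$ and $n\le Kk\ell d$. Both optimization problems decompose at cut vertices, because solutions can be aligned by a unitary right multiplication. The expected gap is thus at least $ck/\ell\ge c\sigma^4n/d$. The blocks are independent, so the probability of a zero gap tends to zero as $k\to\infty$. ∎

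### 5.7. Proof of Theorem 4.6

Theorem 4.1 was proved for both models. Equations (2), (13), (14) and the bound $D(X,u)\le3\Delta$ for global optimizers also hold unchanged. This proves the first assertion.

For the rounding, assume $u=1$ by equivariance. Put $A=Y_ig$, $B=Y_jg$ and $\delta=\|Y_i-Y_j\|_F$. Gaussian conditioning, as in Section 5.4, gives
$$\mathbb E\big[\|A-B\|_F^2\mid A\big]\le\delta^2(2+\|A\|_F^2).$$
Let $U,U'$ be the polar factors of $A,B$, and let $\lambda_1\ge\lambda_2$ be the eigenvalues of $A^\top A$. Then
$$\operatorname{tr}A^\top(U-U')\ge\tfrac12\sqrt{\lambda_2}\,\|U-U'\|_F^2,\qquad\operatorname{tr}B^\top(U-U')\le0 .$$
Hence $\|U-U'\|_F\le2\|A-B\|_F/\sqrt{\lambda_2}$. The Wishart eigenvalues have density proportional to $(\lambda_1-\lambda_2)e^{-(\lambda_1+\lambda_2)/2}$, so
$$\mathbb E_g|\hat x_i-\hat x_j|^2\le K\,\mathbb E\min\Big\{1,\frac{\delta^2(2+\lambda_1+\lambda_2)}{\lambda_2}\Big\}\le K\delta^2\log(2+\delta^{-2}).$$
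The function $s\log(2+1/s)$ is increasing and concave. Jensen's inequality over the edges and the data, together with $\mathbb ED(\hat X,u)\le K\varepsilon$, gives
$$\mathbb ED(\hat x\hat x^*,u)\le K\varepsilon\log\Big(2+\varepsilon^{-1}\textstyle\sum_ew_e\Big).$$
Now apply (2), (14) and Theorem 4.1. ∎

## 6. CONCLUSION

Under additive Gaussian noise, the quaternion relaxation has expected gap $\mathcal O(\sigma^4\sum_i1/d_i)$ on every connected unweighted graph, and some graphs attain this order. When $\sigma^2$ is small compared with the harmonic mean degree, relaxing, rounding, or stopping at a second-order critical point costs nothing to first order in estimating the measured relative rotations. Two questions remain open. Does the Gaussian rate hold for all sub-Gaussian noise? Can the logarithm in the rounding for $SO(3)$ be removed?
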